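# The Cost of Finding the Right Dependencies: Tight Budget Bounds for Selective Recoupling in Robust MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust MDPs are usually solved after their transition rows have been made independent, which can make the answer very pessimistic. Selective recoupling asks which $k$ blocks of dependencies should be put back. The existing guarantee requires overlapping transition rows and deteriorates exponentially with the horizon $H$. We determine, up to absolute constants, how much extra budget efficient selection needs. The answer depends on one number $I\le H$, the Hellinger information that uncertain rows can accumulate along a trajectory. For a fixed policy and shared affine factors, a deterministic algorithm restores $O(k(1+I/\varepsilon))$ blocks and comes within $\varepsilon$ of the best worst-case loss attainable with $k$ blocks. It needs no overlap and certifies its own accuracy. It runs in polynomial time for any fixed number of factors. Improving the overhead by more than a constant factor is NP-hard, already with one factor, one action, and arbitrarily close endpoint rows. For policy menus and arbitrary coupled ambiguity sets, the optimal overhead is of order $1+(I+\sqrt I)/\varepsilon$.

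## 1 Introduction

An uncertain physical quantity often drives many transitions of a Markov decision process at once. Robust dynamic programming discards this link and lets nature pick each transition row separately (Iyengar, 2005; Nilim & El Ghaoui, 2005). The resulting *rectangular* model is easy to solve, but its worst case may be one that no real environment produces.

Anonymous (2027) proposed to repair it selectively. The rows are grouped into blocks, and the modeler may tie at most $k$ blocks back to their shared factors. Their Global-Balance rule makes this choice by maximizing a lower bound on the drop in worst-case loss. If corresponding endpoint probabilities differ by a ratio of at most $\chi$, the rule obtains a $\chi^{-(H-1)}$ share of the best possible drop. This share is negligible at long horizons, and there is no guarantee without common support.

The design question therefore remains open: *if a few dependencies account for the pessimism, can a comparably small set be found efficiently?*

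Two effects stand in the way. Blocks can be useless separately and valuable together. Nature can also respond to a selection by using the remaining rows to steer around it. We show that one quantity, the trajectory information $I$, measures the combined cost of these effects.

Say that a selector has *overhead* $\alpha$ if it uses at most $\alpha k$ blocks and matches the best $k$ blocks up to additive error $\varepsilon$. Losses are scaled to $[0,1]$. We prove three results.

- A **selector with overhead $O(1+I/\varepsilon)$** for one policy and any number of affine factors (Theorem 3). It uses no extra blocks when $I\le\varepsilon/120$.
- A **matching NP-hardness theorem** (Theorem 6). In terms of $\eta=(\chi-1)/(\chi+1)$, the optimal overhead is $\Theta(H\eta^2/\varepsilon)$ whenever $H\eta^2\gtrsim\log(1/\varepsilon)$. Without overlap it is $\Theta(H/\varepsilon)$ for $H\gtrsim\log(1/\varepsilon)$. The additive error is essential: recovering half of the best gain can require a budget exponential in $H\eta^2$.
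- A **tight bound for policy menus** (Theorem 5 and Proposition 7). The upper bound holds for arbitrary coupled ambiguity sets, and the additional term $\sqrt I/\varepsilon$ is unavoidable.

## 2 Related Work

**Rectangular relaxations and recoupling.** Policy evaluation under general coupled uncertainty is NP-hard (Wiesemann et al., 2013). Parameter lifting (Quatmann et al., 2016) and the relaxations of Schnitzer et al. (2026) obtain sound bounds by dropping dependencies. The budgeted problem, the row defects, and the balance of signed masses come from Anonymous (2027), the closest work to ours. Their guarantee is multiplicative at the original budget, whereas ours is additive with extra budget, so neither formally implies the other. Their hardness results concern maximizing their certificate and evaluating a model with many factors. Ours concerns the true gain in models that are easy to evaluate.

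**Refinement and interdiction.** Refining a relaxation from its spurious worst case is the principle of counterexample-guided abstraction refinement, developed for MDPs by Chadha & Viswanathan (2010), among others. Restricting an opponent under a budget is the subject of MDP interdiction (Panda & Vorobeychik, 2017). We know of no comparable overhead bound in either literature. Our main algorithm follows the round-or-cut pattern of Carr et al. (2000), with online gradient steps (Zinkevich, 2003). The menu algorithm uses the counting argument behind Pitt's (1985) randomized vertex cover algorithm.

**Perturbation bounds and hardness tools.** Lemma 1 is a horizon-free relative of the surrogate bounds of Kakade & Langford (2002). Related Hellinger and Fisher–Rao estimates appear in Wang et al. (2024) and Lascu et al. (2025). We prove the version we need and treat it as a tool. The hardness proof starts from Bhangale & Khot (2022). It borrows pairwise independent tests from Austrin & Mossel (2009), a hybrid argument from O'Donnell & Wright (2012) and Chan (2016), and the idea of a linear-length noisy conjunction test from Feige et al. (1994).

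## 3 Preliminaries

**Process and probe.** We use the layered model of Anonymous (2027). A row $x=(h,s,a)$, with $0\le h<H$, has a successor distribution $P_x$. A model is a collection $P=(P_x)_x$. A *probe* consists of an initial distribution and a fixed Markov policy. The trajectory loss $g$ is additive over stages and is scaled so that $0\le g\le1$ on every trajectory.

Let $J(P)$ be the expected loss and $d_x^P$ the probability of visiting $x$. Let $u_x^P(s')$ be the one-step loss plus the expected loss-to-go after moving from $x$ to $s'$. Any two entries of $u_x^P$ differ by at most one.

**Partial recoupling.** Let $\mathcal C$ be a nonempty compact family of models. Write $\mathcal U_x$ for its projection on row $x$, and let $\mathcal R=\prod_x\mathcal U_x$. Let $\mathcal B$ be a family of disjoint blocks of rows. For $K\subseteq\mathcal B$, define

$$\mathcal C_K=\{P\in\mathcal R:\text{ some }P^\circ\in\mathcal C\text{ agrees with }P\text{ on all blocks in }K\},$$

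$$W(K)=\max_{P\in\mathcal C_K}J(P),\qquad \mathrm{OPT}_k=\min_{|K|\le k}W(K).\tag{1}$$

The released value is $W(\varnothing)$, and the *gain* of $K$ is $W(\varnothing)-W(K)$. Throughout, $1\le k\le|\mathcal B|$ and $0<\varepsilon\le1$. An *evaluation* of $K$ returns some $P\in\mathcal C_K$ with $J(P)\ge W(K)-\varepsilon/4$.

**Shared affine factors.** Let $\Theta=\{0,1\}$ for binary factors and $\Theta=[0,1]$ for continuous factors. Each uncertain row has the form
$$P^z_x=(1-z_x)P_x^0+z_xP_x^1,\qquad z_x\in\Theta.$$
Each block $B$ belongs to a *pool* $f(B)\in\{1,\dots,F\}$. The family $\mathcal C_K$ then corresponds to

$$Z(K)=\{z:\ \exists\,\theta\in\Theta^F\text{ with }z_x=\theta_{f(B)}\text{ for all }x\in B\in K\}.$$

We write $J(z)$, $d^z$ and $u^z$ for the quantities under $P^z$.

For fixed $\theta$, one Bellman pass optimizes all released rows. A binary evaluation therefore takes at most $2^{\min(F,|K|)}$ passes. Moving every $z_x$ by at most $\delta$ changes $J$ by at most $H\delta$, so a continuous evaluation takes at most $(2+4H/\varepsilon)^{\min(F,|K|)}$ passes on a grid.

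**Trajectory information.** Define

$$D(p,q)=\frac12\sum_{s'}\frac{(p(s')-q(s'))^2}{p(s')+q(s')},\qquad \iota_x=\max_{p,q\in\mathcal U_x}D(p,q),\qquad I=\max_{P\in\mathcal R}\sum_xd_x^P\iota_x,\tag{2}$$

with $0/0=0$. The Le Cam divergence $D$ lies in $[0,1]$ and is within a factor of two of the squared Hellinger distance. One rectangular Bellman pass with stage loss $\iota_x$ computes $I$.

For affine rows, joint convexity gives $\iota_x=D(P_x^0,P_x^1)$. Say that a system has *contrast* $\eta$ if $|P^1_x-P^0_x|\le\eta(P^0_x+P^1_x)$ coordinatewise for every $x$. An overlap ratio $\chi$ is the same as contrast $(\chi-1)/(\chi+1)$, and every affine system has contrast $1$. Substitution in (2) gives

$$I\le H\eta^2.\tag{3}$$

## 4 Certifying What Any Selection Can Gain

To compete with an unknown optimal set, we need upper bounds on the gain of every set. This section obtains such bounds from any one model.

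### 4.1 An expansion charged to the changed rows

**Lemma 1 (Local expansion).** *For all models $P,Q$,*

$$\Big|J(Q)-J(P)-\sum_xd_x^P(Q_x-P_x)^\top u_x^P\Big|\le30\sum_xd_x^PD(P_x,Q_x).\tag{4}$$

*Moreover, every $P\in\mathcal R$ satisfies*

$$\sum_xd_x^P\max_{q\in\mathcal U_x}\big|(q-P_x)^\top u_x^P\big|\le2\sqrt I+10I.\tag{5}$$

Only rows that change contribute to (4), and their weights are occupancies of the known model $P$.

### 4.2 From the expansion to linear bounds

Consider affine factors. Let $\bar z$ choose a maximizing endpoint at every row of the released Bellman recursion. Put $\beta_x=(P_x^1-P_x^0)^\top u_x^{\bar z}$ and

$$\ell_x(t)=d_x^{\bar z}\big([\beta_x]_+-t\beta_x\big),\qquad \ell_B(t)=\sum_{x\in B}\ell_x(t),\qquad \ell(z)=\sum_x\ell_x(z_x).$$

These are the defects of Anonymous (2027), weighted by released occupancies. They are nonnegative on $[0,1]$, and $\ell_x(\bar z_x)=0$. We write $\ell_B(t)=(1-t)A_B+tC_B$, where $A_B,C_B\ge0$.

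**Lemma 2 (Defects and interaction weights).** *Every $z\in Z(\varnothing)$ satisfies*

$$|J(z)+\ell(z)-W(\varnothing)|\le30I.\tag{6}$$

*There are weights $w_x^z\ge0$, computable by a forward and a backward pass, such that $\sum_xw_x^z\le210I$ and, for all $z'\in Z(\varnothing)$,*

$$J(z')\ge J(z)-\sum_{x:\,z'_x\ne z_x}\big[\ell_x(z'_x)+w_x^z\big].\tag{7}$$

For any $z$ and any $\theta\in\Theta^F$, define an affine function on $\mathbb R^{\mathcal B}$, called a *cut*:

$$\varphi_{z,\theta}(y)=J(z)-\sum_Ba_By_B,\qquad a_B=\sum_{x\in B:\,z_x\ne\theta_{f(B)}}\big[\ell_x(\theta_{f(B)})+w_x^z\big].\tag{8}$$

Overwriting $z$ by $\theta$ on the blocks of $K$ gives a point of $Z(K)$. Hence (7) implies

$$\varphi_{z,\theta}(\mathbf 1_K)\le W(K)\qquad\text{for every }K\subseteq\mathcal B.\tag{9}$$

## 5 Dependency Selection with Optimal Overhead

### 5.1 Selecting blocks for one policy

**Theorem 3 (Selection with overhead $O(1+I/\varepsilon)$).** *For binary or continuous affine factors, a deterministic algorithm returns a set $K$ and a number $\underline W$ with*

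$$|K|\le k\max\{1,\,3000\,I/\varepsilon\},\qquad \underline W\le\mathrm{OPT}_k,\qquad W(K)\le\underline W+\varepsilon.$$

*It makes $O(k(1+I)^2/\varepsilon^2)$ evaluations, all on sets obeying this size bound. Its other work takes a number of arithmetic operations polynomial in the input size and $1/\varepsilon$. If $I\le\varepsilon/120$, then $|K|\le k$ and no evaluation is needed.*

The algorithm maintains a fractional selection in
$$Y=\Big\{y\in[0,1]^{\mathcal B}:\sum_By_B\le k\Big\}.$$
Fix an integer $\rho\ge1$. Call $B$ *heavy* if $y_B\ge1/\rho$ and *light* otherwise. Let $K^0$ be the set of heavy blocks, and call a pool *anchored* if it contains one.

For $\theta\in\Theta^F$, define $\theta^y$ as follows. On an anchored pool, $\theta^y_f=\theta_f$. On any other pool, $\theta^y_f$ is an endpoint $t\in\{0,1\}$ minimizing $\sum_{B:f(B)=f}y_B\ell_B(t)$.

**Lemma 4 (Rounding with a surplus).** *Given $y\in Y$, sorting yields a set $K^+$ of light blocks such that $|K^0\cup K^+|\le4\rho k+2$ and, for all $\theta\in\Theta^F$,*

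$$\sum_{B\in K^+}\ell_B(\theta_{f(B)})\ \ge\ \rho\sum_{B\text{ light}}y_B\,\ell_B(\theta^y_{f(B)}).\tag{10}$$

When $I>\varepsilon/120$, set $\rho=\lceil540I/\varepsilon\rceil$ and $\Gamma=1+240I$. Start from $y=0$ and repeat the following steps $N=\lceil16k\Gamma^2/\varepsilon^2\rceil$ times.

1. Round $y$ to $K=K^0\cup K^+$. Evaluate $K$, obtaining $z$ and its factor vector $\theta$.
2. Form $z^+$ from $z$ by resetting all rows of $K^+$ to $\bar z$. Let $z^\circ$ be whichever of $z,z^+$ has larger loss.
3. Take the cut $\varphi_{z^\circ,\theta^y}$, with coefficient vector $a$. Replace $y$ by the Euclidean projection of $y+\varepsilon a/(4\Gamma^2)$ onto $Y$.

Return the set with the smallest evaluated loss.

The interaction weights have total $O(I)$, so the light blocks carry only $O(I/\rho)$ of them in the cut. Their defects can be much larger. Step 2 pays for those defects by releasing $K^+$, which holds a $\rho$-fold surplus. The surplus also divides the error of that release by $\rho$. This is why the overhead has no $\sqrt I/\varepsilon$ term.

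**A comparison with Global Balance.** Use one factor and singleton blocks. A *complementary pair* consists of two equally likely rows that incur a loss with probabilities $z_1$ and $1-z_2$.

With probability $1/2$, start in one of $m$ equally likely complementary pairs with loss $1/10$. Otherwise pass through $n^2$ uncertain coin flips with endpoints $(1\pm1/n)/2$, whose outcomes do not affect the future, and then enter a complementary pair with loss $1$.

Tying the last pair gains $1/4$. Global Balance, however, gives each of its rows mass at most $e^{-n}/4$, and gives each row of the other pairs mass $1/(40m)$. If $m<e^n/10$, it therefore gains at most $1/40$ at every even budget up to $2m$. Here $I\le3/2$, so Theorem 3 with $k=2$ gains at least $1/5$ using a number of blocks independent of $m$ and $n$.

### 5.2 Policy menus and arbitrary coupled families

Now let $\mathcal C$ be arbitrary. Take finitely many probes $j$, with values $W_j$ and targets $t_j$. Let $I$ be the largest information among the probes, and put
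$$\Lambda=\min\{H,\ 2\sqrt I+40I\}.$$
We assume access to evaluations, to the numbers $\iota_x$, and to linear optimization over each $\mathcal U_x$.

**Theorem 5 (Simultaneous selection).** *Suppose some set of at most $k$ blocks meets every target. A randomized algorithm returns $K$ with*

$$W_j(K)\le t_j+\varepsilon\quad\text{for all }j,\qquad \mathbb E|K|\le2k\Lambda/\varepsilon.$$

*It makes $|K|+1$ evaluations per probe. With probability at least $(1+2\Lambda/\varepsilon)^{-k}$, it stops with $|K|\le k$.*

The overhead does not depend on the number of policies.

The last assertion also gives an algorithm that respects the original budget: restart whenever a $(k+1)$st block is requested. With binary factors, this takes an expected $O((2+4\Lambda/\varepsilon)^k)$ Bellman passes per probe, however many factors the system has.

## 6 Can the Overhead Be Reduced?

In this section all numerical parameters are fixed rational constants. The input is a system together with a budget $k$.

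**Theorem 6 (Matching hardness).** *There are absolute constants $c_0,C_0>0$ with the following property. Let $0<\eta\le1$ and $0<\varepsilon\le1/10$. Each task below is NP-hard on systems with contrast $\eta$, one action, and one factor, whether binary or continuous.*

*(a) Achieving overhead $c_0H\eta^2/\varepsilon$ at horizon $H$, for any $H$ with $H\eta^2\ge C_0\ln(1/\varepsilon)$.*

*(b) Achieving overhead $c_0I_0/\varepsilon$ on systems with $I\le I_0$, for any $I_0\ge C_0\varepsilon$.*

*(c) Obtaining half of the best $k$-block gain with at most $k\exp(c_0H\eta^2)$ blocks at horizon $H$, for any $H$ with $H\eta^2\ge C_0$.*

Part (b) matches Theorem 3, and part (a) matches it through (3). Part (c) shows that a subexponential budget increase cannot secure half of the optimal gain. With one binary factor, two Bellman passes evaluate any set exactly, so the difficulty lies entirely in selection.

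**Proposition 7 (Menus need the square-root term).** *Let $I=\eta^2\le1$ and $\eta\ge8\varepsilon$. In the setting of Theorem 5, achieving overhead $\sqrt I/(2\varepsilon)-3$ is NP-hard, even with $H=1$ and one factor.*

Together with Theorem 6(b), this matches the order $1+(I+\sqrt I)/\varepsilon$ in Theorem 5. By Markov's inequality, both lower bounds extend, up to a constant, to the expected size achieved by randomized algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 7 Conclusion

If $k$ dependencies remove a given amount of pessimism, then $O(k(1+I/\varepsilon))$ dependencies that do nearly as well can be found, and this order is optimal. The horizon and the overlap affect the overhead only through $I$.

The results assume known row sets, a correct sharing map, and a fixed policy or finite menu. With many factors, an evaluation can still be exponential in the number of selected pools. The single-policy lower bound uses blocks with many rows, so singleton blocks may admit a smaller overhead. We have not optimized the constants or tested the algorithms experimentally.

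---

**Appendix outline.** Appendix A proves the perturbation bounds, Appendix B analyzes the selectors, and Appendix C gives the reductions.

## A Proofs for the Linear Bounds

**Proof of Lemma 1.**

*Step 1 (near and far successors).* Fix a row $x$, and abbreviate $p=P_x(s')$ and $q=Q_x(s')$. Call $s'$ *near* if $p>0$ and $|q-p|\le p/2$, and *far* otherwise. Set $\zeta_x(s')=q/p-1$ on near successors and $\zeta_x(s')=0$ on far ones. Define

$$b_x=\sum_{\rm far}|q-p|,\qquad v_x=\sum_{\rm near}\frac{(q-p)^2}{p},\qquad n_x=\sum_{q<p/2}p,\qquad m_x=P_x^\top\zeta_x.$$

Both rows sum to one, so $|m_x|\le b_x$. There are three cases.

- On near successors, $p+q\le5p/2$.
- If $q>3p/2$, then $p+q\le5|q-p|$.
- If $q<p/2$, then $p\le2|q-p|$ and $p+q\le3|q-p|$.

Comparing term by term with $D_x=D(P_x,Q_x)$ gives

$$v_x\le5D_x,\qquad b_x\le10D_x,\qquad 2b_x+\tfrac32v_x+\tfrac32n_x\le30D_x.\tag{11}$$

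*Step 2 (the likelihood ratio).* Draw a trajectory under $P$. Let $x_h$ be its rows, and write $\zeta_h=\zeta_{x_h}(s_{h+1})$. The martingale sum $M=\sum_h(\zeta_h-m_{x_h})$ satisfies $\mathbb EM^2\le\sum_xd_x^Pv_x$.

Let $\Xi$ be the likelihood ratio of the trajectory under $Q$ relative to $P$. Let $N$ count its transitions with $q<p/2$.

If $N=0$, the inequality $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$ gives
$$\Xi\ge\prod_h(1+\zeta_h)\ge1+\sum_h\zeta_h-\sum_h\zeta_h^2.$$
If $N\ge1$, then $\Xi\ge0\ge1+M-\frac32N-\frac12M^2$. In both cases,

$$\Xi\ge1+M-\Big[\sum_hb_{x_h}+\sum_h\zeta_h^2+\tfrac32N+\tfrac12M^2\Big].$$

The bracket is nonnegative and $0\le g\le1$. Therefore

$$J(Q)\ge\mathbb E[g\Xi]\ge J(P)+\mathbb E[gM]-\sum_xd_x^P\big(b_x+\tfrac32v_x+\tfrac32n_x\big).\tag{12}$$

*Step 3 (the linear term).* Condition each summand of $gM$ on the trajectory through $s_{h+1}$. The loss incurred before stage $h$ multiplies a centered increment and drops out. Thus
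$$\mathbb E[gM]=\sum_xd_x^P\sum_{s'}P_x(s')(\zeta_x(s')-m_x)\,u_x^P(s').$$

The vector $(Q_x-P_x)-P_x(\zeta_x-m_x)$, with the product taken coordinatewise, equals $(Q_x-P_x)\mathbf 1_{\rm far}+m_xP_x$. It sums to zero and has $\ell_1$ norm at most $2b_x$. Its inner product with $u_x^P$ is therefore at most $b_x$ in absolute value.

Combining this with (11) and (12) proves one side of (4). Replacing $g$ by $1-g$ proves the other.

*Step 4 (total first-order weight).* Let $Q_x$ attain the maximum in (5). Center $u_x^P$ at its $P_x$-mean, and apply Cauchy–Schwarz on the near successors. By (11),
$$|(Q_x-P_x)^\top u_x^P|\le\sqrt{5\iota_x\operatorname{Var}_{P_x}(u_x^P)}+10\iota_x.$$
The centered values $u^P_{x_h}(s_{h+1})-P_{x_h}^\top u^P_{x_h}$ are increments of the Doob martingale of $g$. Hence
$$\sum_xd_x^P\operatorname{Var}_{P_x}(u_x^P)\le\operatorname{Var}(g)\le1/4.$$
A second application of Cauchy–Schwarz bounds the left side of (5) by $\sqrt{5I/4}+10I$. ∎

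**Proof of Lemma 2.** Put $c_x^z=d_x^z(P_x^1-P_x^0)^\top u_x^z$ and $c=c^{\bar z}$. Then $\ell(z)=-c^\top(z-\bar z)$, so (4) at $\bar z$ gives (6).

By (4), the difference $J(z')-J(z)$ is within $30I$ of $(c^z)^\top(z'-z)$. By (6), it is within $60I$ of $c^\top(z'-z)$. Therefore
$$|(c^z-c)^\top(z'-z)|\le90I.$$
Apply this to the binary vectors $z'$ that maximize and minimize $(c^z-c)^\top z'$. Subtraction gives $\|c^z-c\|_1\le180I$.

Set $w_x^z=|c_x^z-c_x|+30d_x^z\iota_x$. These weights sum to at most $210I$. By (4),
$$J(z')\ge J(z)+\sum_{x:\,z'_x\ne z_x}\big[\ell_x(z_x)-\ell_x(z'_x)-w_x^z\big].$$
Dropping the nonnegative terms $\ell_x(z_x)$ proves (7). ∎

Equation (6) at $\mathbf 1-\bar z$ also gives $\sum_x\max_t\ell_x(t)\le1+30I$. Every cut consequently satisfies

$$\|a\|_2\le\|a\|_1\le1+240I=\Gamma.\tag{13}$$

## B Proofs for Dependency Selection

**Proof of Lemma 4.** We use the following fact. If $p_i\in[0,1]$ and $r_i\ge0$, then the $\lceil\sum_ip_i\rceil$ largest values of $r_i$ sum to at least $\sum_ip_ir_i$.

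Let $\mathcal L_f$ be the light blocks of pool $f$, and put $\mu_f=\rho\sum_{B\in\mathcal L_f}y_B$. Then $|K^0|+\sum_f\mu_f\le\rho k$.

*Step 1 (anchored or large pools).* Suppose $f$ is anchored or $\mu_f\ge1$. From $\mathcal L_f$, select the $\lceil\mu_f\rceil$ blocks with largest $A_B$ and the $\lceil\mu_f\rceil$ blocks with largest $C_B$.

For every $t\in[0,1]$, their total defect is at least $\rho\sum_{B\in\mathcal L_f}y_B\ell_B(t)$. At $t=\theta_f$, this is at least the pool's contribution to the right side of (10).

*Step 2 (the remaining pools).* For an unanchored pool with $0<\mu_f<1$, put
$$r_f=\min\Big\{\max_{B\in\mathcal L_f}A_B,\ \max_{B\in\mathcal L_f}C_B\Big\}.$$
The pool contributes at most $\mu_fr_f$ to the right side of (10). The one or two blocks attaining these maxima have total defect at least $r_f$ for every $t$.

Select those blocks in the $\lceil\sum\mu_f\rceil$ pools with largest $r_f$, where the sum is over the pools of this step. Their total defect is at least $\sum\mu_fr_f$. Pools with $\mu_f=0$ contribute nothing to the right side, so (10) follows.

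*Step 3 (size).* There are at most $|K^0|$ anchored pools, each adding at most $2\mu_f+2$ blocks. Every other pool in Step 1 adds at most $4\mu_f$. Step 2 adds at most $2\sum\mu_f+2$. Thus
$$|K^0\cup K^+|\le3|K^0|+4\sum_f\mu_f+2\le4\rho k+2.\qquad∎$$

**Proof of Theorem 3.**

*Step 1 (small information).* Suppose $I\le\varepsilon/120$. Define
$$L(K)=\min_{z\in Z(K)}\ell(z)=\sum_f\min\Big\{\sum_{B\in K:f(B)=f}A_B,\ \sum_{B\in K:f(B)=f}C_B\Big\}.$$
By (6), $|W(K)-W(\varnothing)+L(K)|\le30I$ for every $K$.

Round each $A_B$ and $C_B$ down to a multiple of $\varepsilon/(2k)$. On sets of size at most $k$, this changes $L$ by at most $\varepsilon/2$. In these units all mass totals are integers of size $O(k/\varepsilon)$.

Within each pool, dynamic programming lists the attainable triples of cardinality, total $A$-mass and total $C$-mass. A second dynamic program divides the budget among pools. This finds, in polynomial time, a set $K$ with $|K|\le k$ and
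$$L(K)\ge\max_{|K'|\le k}L(K')-\varepsilon/2.$$

Take $\underline W=W(\varnothing)-L(K)-\varepsilon/2-30I$. Then $\underline W\le\mathrm{OPT}_k$, and $W(K)\le\underline W+\varepsilon/2+60I\le\underline W+\varepsilon$.

*Step 2 (size of the rounded sets).* From now on $I>\varepsilon/120$, and we run the algorithm of Section 5.1. We have $\rho\le660I/\varepsilon$, so every evaluated set has size at most $4\rho k+2\le3000kI/\varepsilon$.

*Step 3 (each cut is large at the current point).* Fix an iteration, and put
$$X=\sum_{B\text{ light}}y_B\ell_B(\theta^y_{f(B)}).$$
On each heavy block, $z^\circ$ equals $\theta_{f(B)}=\theta^y_{f(B)}$, so its cut coefficient is zero. Each light block has $y_B<1/\rho$. Lemma 2 therefore gives
$$\varphi_{z^\circ,\theta^y}(y)\ge J(z^\circ)-X-210I/\rho.$$

By (10), $\ell(z)-\ell(z^+)\ge\rho X$. Applying (6) twice yields $J(z^+)\ge J(z)+\rho X-60I$. Since $[t]_+\ge t/\rho$ for every real $t$,
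$$J(z^\circ)-J(z)\ge[\rho X-60I]_+\ge X-60I/\rho.$$
The terms in $X$ cancel, leaving

$$\varphi_{z^\circ,\theta^y}(y)\ge J(z)-270I/\rho\ge J(z)-\varepsilon/2.\tag{14}$$

*Step 4 (averaging).* Index the iterations by $i$, and let $\lambda=\varepsilon/(4\Gamma^2)$. Projection does not increase the distance to any $y^*\in Y$, so
$$\|y_{i+1}-y^*\|^2\le\|y_i-y^*\|^2-2\lambda\,a_i^\top(y^*-y_i)+\lambda^2\|a_i\|^2.$$
Sum over $i$, using (13), $y_1=0$ and $\|y^*\|^2\le k$:

$$\frac1N\sum_i\big[\varphi_i(y_i)-\varphi_i(y^*)\big]\le\frac{k}{2\lambda N}+\frac{\lambda\Gamma^2}{2}\le\frac\varepsilon4.\tag{15}$$

Let $\underline W=\min_{|K'|\le k}\frac1N\sum_i\varphi_i(\mathbf 1_{K'})$, which is computed by sorting the averaged coefficients. By (9), $\underline W\le\mathrm{OPT}_k$. For the returned set, (14) and (15) give

$$W(K)\le\frac1N\sum_iJ(z_i)+\frac\varepsilon4\le\frac1N\sum_i\varphi_i(y_i)+\frac{3\varepsilon}4\le\underline W+\varepsilon.\qquad∎$$

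**Proof of Theorem 5.**

*Step 1 (the algorithm).* Start with $K=\varnothing$ and evaluate every probe. If every returned loss is at most $t_j+\varepsilon/2$, stop. All targets then hold within $\varepsilon$.

Otherwise take a probe $j$ and a model $P\in\mathcal C_K$ with $J_j(P)>t_j+\varepsilon/2$. Using that probe, set
$$\omega_x=\begin{cases}d_x^P,&\Lambda=H,\\ d_x^P\big[\max_{q\in\mathcal U_x}|(q-P_x)^\top u_x^P|+30\iota_x\big],&\text{otherwise.}\end{cases}$$
Add one block $B\notin K$, sampled with probability proportional to $\sum_{x\in B}\omega_x$, and repeat.

In both cases $\sum_x\omega_x\le\Lambda$, and
$$J_j(P)-J_j(Q)\le\sum_{x:\,Q_x\ne P_x}\omega_x\qquad\text{for all }Q\in\mathcal R.$$
In the first case, couple the two trajectories until they reach a changed row. In the second, use Lemma 1.

*Step 2 (progress).* Let $K^*$ have size at most $k$ and meet all targets. Let $P^\circ\in\mathcal C$ agree with $P$ on $K$. Form $Q$ from $P$ by copying $P^\circ$ on the blocks of $K^*\setminus K$.

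Then $Q\in\mathcal C_{K^*}$, so $J_j(Q)\le t_j$. The blocks of $K^*\setminus K$ must carry weight greater than $\varepsilon/2$. Conditional on the past, the sampled block therefore lies in $K^*$ with probability at least $\varepsilon/(2\Lambda)$.

At most $k$ rounds can have this outcome. Summing their conditional probabilities gives $\mathbb E|K|\le2k\Lambda/\varepsilon$. If every round has this outcome, the algorithm stops within $k$ rounds, which proves the last assertion. ∎

## C Proofs of Hardness

The proof of Theorem 6 uses three published results.

**Unique Games with half completeness** (Bhangale & Khot, 2022). For every $\delta>0$ there is an integer $L$ for which the following problem is NP-hard. The input is a bipartite constraint graph $(U,V,E)$, regular on $U$, with a permutation $\psi_e$ of $[L]$ on each edge. A labeling satisfies $e=(u,v)$ if $\mathrm{lab}(u)=\psi_e(\mathrm{lab}(v))$. One must distinguish two cases.

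- **Yes:** some labeling satisfies all edges at $u$ for at least a $1/2-\delta$ fraction of $u\in U$.
- **No:** every labeling satisfies at most a $\delta$ fraction of the edges.

**Hypercontractivity** (Wolff, 2007). Give a finite set $\Omega$ the uniform measure. Let $\mathsf T_r$ be the noise operator on $\Omega^L$ that keeps each coordinate with probability $r$ and otherwise resamples it. For each $r\in(0,1)$ there is $\kappa\in(0,1]$, independent of $L$, such that $\|\mathsf T_rf\|_{2+\kappa}\le\|f\|_2$ for all $f$.

**Shearer's inequality** (Chung et al., 1986). If a random set $S\subseteq[L]$ contains each index with probability $p$, then every finitely supported random vector $\sigma$ satisfies $\mathbb E_S\operatorname{Ent}(\sigma_S)\ge p\operatorname{Ent}(\sigma)$. Here $\operatorname{Ent}$ is Shannon entropy.

All parts of Theorem 6 follow from one gap construction.

**Lemma 8 (Gap construction).** *Fix a rational $\eta\in(0,1]$, an integer $m\ge1$, and a prime $q\ge4\ln(100m)$. Consider one-action, one-factor systems with contrast $\eta$, horizon at most $300q/\eta^2$, and $W(\varnothing)\ge1-0.03/m$. For binary or continuous factors, it is NP-hard to distinguish:*

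- ***Yes:*** *$\mathrm{OPT}_k\le1-0.24/m$;*
- ***No:*** *$W(K)\ge1-0.09/m$ whenever $|K|\le qmk/1000$.*

In the construction, nature is offered several lists of blocks and seeks one containing no tied block. A good labeling yields a very small set that meets every list with probability about $1/m$. Without a good labeling, even a constant fraction of all blocks almost never does so at a typical vertex $u$. An exit option limits the gain at the atypical vertices.

**Proof.** Set
$$T=q+1,\quad M=2^{T+1}q,\quad\gamma=\frac1{100MT},\quad\delta_0=\frac1{100m},\quad n=\lceil64T/\eta^2\rceil,\quad\Omega=\mathbb F_q\times[m].$$
Let $\kappa$ be the hypercontractive constant for $\Omega$ and $r=\sqrt{1-\gamma}$. Choose $\xi\in(0,1)$ with

$$2^{T+1}\xi^{\kappa/2}/\gamma\le2^{-T-1}\delta_0.\tag{16}$$

Take a Unique Games instance with $\delta<\min\{0.01,\gamma\xi^2/400\}$. These choices do not depend on $L$.

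*Step 1 (blocks and lists).* Create a *label block* for each pair in $E\times\Omega^L$. Set $k=|E|(qm)^{L-1}$, so that there are $qmk$ label blocks.

Given $u\in U$ and a *seed* $\sigma\in[m]^L$, sample a list of $T$ label blocks as follows.

1. Independently for each $i\in[L]$, draw $a,b\in\mathbb F_q$ uniformly, and set
$$(y_i^1,\dots,y_i^T)=(a,\ b,\ b+a,\ \dots,\ b+(q-1)a).$$
These entries are uniform and pairwise independent, and at least one is zero.
2. Put $w_i^t=(0,\sigma_i)$ if $y_i^t=0$. Otherwise put $w_i^t=(y_i^t,j)$ with a fresh uniform $j\in[m]$. This defines words $w^1,\dots,w^T\in\Omega^L$.
3. Obtain $\tilde w^t$ by independently resampling each coordinate of $w^t$ uniformly with probability $\gamma$.
4. Independently for each $t$, choose a uniform edge $e=(u,v)$ at $u$, and then a uniform edge $e'$ at $v$. The $t$th block is $(e',\tilde w^t\circ\psi_e)$, where $(w\circ\psi)_j=w_{\psi(j)}$.

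Given $\sigma$, the words $w^t$ have a common product law $\nu_\sigma$, and their entries in each coordinate are pairwise independent. The average of $\nu_\sigma$ over uniform $\sigma$ is uniform on $\Omega^L$.

A *context* at $u$ is sampled by drawing one uniform seed, then $M$ independent lists with that seed, and finally a uniform sign $s\in\{\pm1\}$.

*Step 2 (coins and steering).* Every uncertain row is a coin with outcome in $\{\pm1\}$ and mean $\eta(2z_x-1)$. Such a row has contrast $\eta$.

A Hamming ball of radius $n/4$ in $\{\pm1\}^n$ has measure at most $e^{-n/8}\le1/M$. Greedy selection therefore gives $M$ codewords at pairwise distance at least $n/4$.

A *steering phase* assigns these codewords to at most $M$ alternatives, flips $n$ coins, and chooses the alternative whose codeword is nearest to the outcomes. If the coins are released, nature can match their biases to any desired codeword. By Hoeffding's inequality, it then obtains that alternative except with probability
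$$Me^{-\eta^2n/8}\le e^{2T-8T}\le\delta_0.$$

*Step 3 (the process).* The initial state is a uniform pair $(c,u)$, where $c\in[qm^2k]$ is a copy index. The process has four phases.

1. A steering phase chooses *exit* or *enter*. Exit gives terminal loss $1-1/m$.
2. After entry, one fixed transition samples a context at $u$.
3. A second steering phase chooses one of its $M$ lists.
4. A test with at most $n$ coins examines the blocks of that list in order.

For each block, the test starts a counter at zero. Each coin flipped while that block is examined is a row of that block, and an outcome $o$ adds $so-\eta/2$ to the counter. The block is *passed* when the counter reaches $5/\eta$. The terminal loss is one if all $T$ blocks are passed within the $n$ coins, and zero otherwise. There is no running loss.

States record $c$, $u$, the context once it is sampled, and all coin outcomes so far. Finished paths are padded with fixed transitions. All steering rows of copy $c$ form one further block. Thus the blocks partition the uncertain rows, and they all share one factor.

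The horizon is $3n+1\le300q/\eta^2$. Since $L,M,T,n$ are constants, the system can be constructed in polynomial time.

*Step 4 (two properties of the test).* Suppose $so$ has nonpositive mean on every row of the block being examined. Since $\cosh\eta\le e^{\eta^2/2}$, the quantity $\exp(\eta\cdot\text{counter})$ is a nonnegative supermartingale. The block is passed with probability at most $e^{-5}<0.01$.

Suppose instead that the list is *free*, meaning that none of its blocks is tied. Nature can then make the increments independent with mean $\eta/2$. If the test fails, the sum of all $n$ increments is less than $T(5/\eta+1)\le n\eta/4$. Hoeffding's inequality bounds this probability by $e^{-n\eta^2/32}\le\delta_0$.

With no block tied, only the two steering phases and the test can fail. Hence $W(\varnothing)\ge1-3\delta_0$.

*Step 5 (the Yes case).* Call $u$ *good* if the promised labeling satisfies all its edges. Let $K^*$ consist of the blocks $(e',w)$ with $w_{\mathrm{lab}(v)}=(0,1)$, where $v$ is the endpoint of $e'$ in $V$. Then $|K^*|=k$.

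Fix any $z\in Z(K^*)$, with shared value $\theta\in[0,1]$. Condition on entry at a good $u$, and put $i=\mathrm{lab}(u)$. The following events are independent.

- The seed has $\sigma_i=1$. This has probability $1/m$.
- The sign satisfies $s(2\theta-1)\le0$. This has probability at least $1/2$.
- Coordinate $i$ is resampled in none of the $MT$ words. This has probability at least $0.99$.

When all three occur, every list contains a block of $K^*$. By Step 4, the loss is then zero with probability at least $0.99$, whichever list is chosen.

Entry at a good $u$ therefore has expected loss at most $1-0.49/m$, and so does exit. At least a $0.49$ fraction of vertices are good, so $W(K^*)\le1-0.24/m$.

*Step 6 (typical vertices in the No case).* Let $|K|\le qmk/1000$. For $v\in V$, let $f_v(w)$ be the fraction of edges $e'$ at $v$ with $(e',w)\notin K$. For $u\in U$, put
$$f_u(w)=\mathbb E_{e=(u,v)}f_v(w\circ\psi_e).$$
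By regularity on $U$, the quantity $\mathbb E_u\mathbb E_wf_u(w)$ is the fraction of label blocks outside $K$, which is at least $0.999$. Thus $\mathbb Ef_u\ge0.9$ for all but a $0.01$ fraction of $u$.

Let $\mathsf E_i$ average coordinate $i$ uniformly, and set $\mathsf L_i=\mathrm{Id}-\mathsf E_i$. Define
$$\operatorname{Inf}_i(f)=\|\mathsf L_i\mathsf T_rf\|_2^2.$$
For $[0,1]$-valued $f$, each influence is at most one. The Efron–Stein decomposition gives
$$\sum_i\operatorname{Inf}_i(f)\le\max_{j\ge1}j(1-\gamma)^j\le1/\gamma.$$

Suppose more than a $0.01$ fraction of $u$ have a coordinate $i$ with $\operatorname{Inf}_i(f_u)>\xi$. Label each such $u$ by that coordinate. By convexity, at least a $\xi/2$ fraction of its edges satisfy $\operatorname{Inf}_{\psi_e^{-1}(i)}(f_v)\ge\xi/2$.

Each $v$ has at most $2/(\gamma\xi)$ coordinates of influence at least $\xi/2$. Label $v$ by a uniformly chosen one, if there is any. The expected fraction of satisfied edges is at least $\gamma\xi^2/400>\delta$, a contradiction.

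Consequently, at least a $0.98$ fraction of $u$ are *typical*: they have $\mathbb Ef_u\ge0.9$ and all influences at most $\xi$.

*Step 7 (most seeds leave many blocks untied).* Fix a typical $u$, and write $\phi=\mathsf T_{1-\gamma}f_u$ and $\mu(\sigma)=\mathbb E_{\nu_\sigma}\phi$. Let $\mathcal A=\{\sigma:\mu(\sigma)<1/2\}$. Suppose $\mathcal A$ is nonempty, and let $\nu_{\mathcal A}$ be the average of $\nu_\sigma$ over it.

The mean of $\phi$ is below $1/2$ under $\nu_{\mathcal A}$ and at least $0.9$ under the uniform law. Pinsker's inequality gives $\mathrm{KL}(\nu_{\mathcal A}\,\|\,\mathrm{unif})\ge0.32$.

A word reveals the seed only on the set $S$ of coordinates whose first component is zero. Each index belongs to $S$ with probability $1/q$, independently of the seed. For $\sigma$ uniform on $\mathcal A$, Shearer's inequality yields
$$\mathrm{KL}(\nu_{\mathcal A}\,\|\,\mathrm{unif})=\mathbb E_S\big[|S|\ln m-\operatorname{Ent}(\sigma_S)\big]\le\frac1q\ln\frac{m^L}{|\mathcal A|}.$$
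Therefore

$$\Pr_\sigma[\mu(\sigma)<1/2]\le e^{-0.32q}\le\delta_0.\tag{17}$$

*Step 8 (a free list exists).* Given $\sigma$, one list is free with probability $\Phi(\sigma)=\mathbb E\prod_t\phi(w^t)$. For $i=1,\dots,L$ in turn, replace the joint law of $(w_i^1,\dots,w_i^T)$ by the product of its marginals. This changes $\Phi(\sigma)$ into $\mu(\sigma)^T$. Each individual word keeps the law $\nu_\sigma$ throughout.

To bound the $i$th change, expand the product using $\phi=\mathsf E_i\phi+\mathsf L_i\phi$. Terms with at most two factors $\mathsf L_i\phi$ keep their expectation, by pairwise independence.

All factors have absolute value at most one. By Hölder's inequality on three of them, each remaining term has absolute expectation at most $\mathbb E_{\nu_\sigma}|\mathsf L_i\phi|^3$, both before and after the replacement. Averaging over $\sigma$ gives
$$\mathbb E_\sigma|\Phi(\sigma)-\mu(\sigma)^T|\le2^{T+1}\sum_i\|\mathsf L_i\phi\|_3^3.$$

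Since $\mathsf L_i\phi=\mathsf T_r\mathsf L_i\mathsf T_rf_u$, hypercontractivity gives
$$\|\mathsf L_i\phi\|_3^3\le\|\mathsf L_i\phi\|_{2+\kappa}^{2+\kappa}\le\operatorname{Inf}_i(f_u)^{1+\kappa/2}.$$
The sum over $i$ is at most $\xi^{\kappa/2}/\gamma$. By (16), (17) and Markov's inequality, $\Phi(\sigma)\ge2^{-T-1}$ except with probability $2\delta_0$.

For such a seed, the probability that none of the $M$ lists is free is at most $e^{-q}\le\delta_0$. A context at a typical vertex thus contains a free list except with probability $3\delta_0$.

*Step 9 (nature's strategy).* Set the shared factor to zero. The steering block is tied in at most a $\delta_0$ fraction of copies. On every other copy, nature acts as follows.

- At an atypical vertex, it steers to exit. The expected loss is at least $1-1/m-\delta_0$.
- At a typical vertex, it enters, steers to a free list, and biases the test coins in direction $s$. By Steps 2, 4 and 8, the expected loss is at least $1-6\delta_0$.

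This strategy uses only endpoint rows, so it is available for both kinds of factor. It gives
$$W(K)\ge1-7\delta_0-0.02/m=1-0.09/m.\qquad∎$$

**Proof of Theorem 6.** With one factor, the value of any proposed set can be computed to any fixed accuracy in polynomial time. It therefore suffices to show that each task would separate the two cases of Lemma 8 by a fixed gap. Below, $C_0$ is sufficiently large, $c_0$ is sufficiently small, and the primes exist by Bertrand's postulate.

*(a)* Take $m=\lfloor1/(10\varepsilon)\rfloor$ and a prime $q$ between $H\eta^2/900$ and $H\eta^2/300$. The hypothesis ensures $q\ge4\ln(100m)$. Pad the system to horizon $H$.

Since $qm/1000\ge c_0H\eta^2/\varepsilon$, the returned set has loss at least $1-0.09/m$ in the No case. In the Yes case its loss is at most $1-0.24/m+\varepsilon\le1-0.14/m$.

*(b)* Take $m=1$ and a prime $q$ between $I_0/(9000\varepsilon)$ and $I_0/(3000\varepsilon)$. Start the system of Lemma 8 with probability $10\varepsilon$, and otherwise follow a fixed path of zero loss.

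Then $I\le10\varepsilon\cdot300q\le I_0$ and $q/1000\ge c_0I_0/\varepsilon$. The returned set has loss at most $7.6\varepsilon+\varepsilon$ in the Yes case and at least $9.1\varepsilon$ in the No case.

*(c)* Choose $q$ as in (a), and take $m=\lfloor e^{q/4}/100\rfloor$. Then $qm/1000\ge\exp(c_0H\eta^2)$.

In the Yes case, the best $k$-block gain is at least $0.21/m$, so the returned set gains at least $0.105/m$. In the No case, every set of the permitted size gains at most $0.09/m$. ∎

**Proof of Proposition 7.** For every fixed $r\ge3$ and $\delta>0$, minimum vertex cover in $r$-uniform hypergraphs is NP-hard to approximate within $r-1-\delta$ (Dinur et al., 2005). Take $r=\lceil\eta/(2\varepsilon)\rceil-1$. Then $r\ge3$ and $\varepsilon<\eta/(2r)$.

For each vertex $v$ and sign $s$, create a row that flips one coin of contrast $\eta$ and incurs loss one if the outcome equals $s$. The two rows of $v$ form a block, and all blocks share one factor. For each hyperedge $e$, create a probe that starts uniformly in $e\times\{\pm1\}$. Every probe has information $\eta^2$.

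A tied block has average loss $1/2$ for every factor value. A released block has worst-case average loss $(1+\eta)/2$. Thus
$$W_e(K)=\frac{1+\eta}2-\frac{\eta\,|K\cap e|}{2r}.$$

Set $t_e=(1+\eta)/2-\eta/(2r)$. A set meets all targets, either exactly or within $\varepsilon$, if and only if it is a vertex cover. Running a selector with overhead $\eta/(2\varepsilon)-3\le r-2$ for every $k$, and keeping the smallest cover returned, would approximate minimum vertex cover within $r-2$. ∎
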